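# Threshold Cascades and the Cost of Equal Bandwidth Allocation for Hierarchical Federated Learning over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how much equal bandwidth allocation costs in hierarchical federated learning when the channels fade and user association is optimal. With $M$ users, a fixed number $N\ge2$ of edge servers and Rayleigh fading, we prove that the optimal round length is of order $M^{1+1/(2^N-1)}$, and we find its limit law. Balanced association needs order $M^{1+1/N}$, while unrestricted bandwidth allocation needs order $M$. We also find the exponent when each server may use $q$ bandwidth levels. For a growing number of servers and i.i.d. rates from a broad log-concave class, we prove that a threshold rule with deliberately unequal loads is optimal up to a factor $1+o(1)$. Under Rayleigh fading, a phase transition occurs at $N=\log_2\ln M$. Above it, equal allocation with $N$ servers is asymptotically as fast as unrestricted allocation with $N-\log_2\ln M$ servers.

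## I. Introduction

In federated learning [2], user devices train a shared model without disclosing their data. Hierarchical federated learning (HFL) [3] places edge servers between the users and the cloud. A round ends only after every local model has been aggregated, so its length, called the HFL latency, is set by the slowest user.

The latency depends on which users share an edge server. Liu *et al.* [3] gave all servers equally many users, and Wang *et al.* [4] formed balanced clusters. The Max-SNR rule [5] sends each user to its strongest server. Gau *et al.* [1] studied the minimum latency under equal bandwidth allocation (EBA), where upload times are proportional to the server load. Their twin sorting dynamic programming (TSDP) algorithm is exact for two servers. For more servers they gave a heuristic, which they improved by dynamic bandwidth allocation (DBA).

These works compute associations. We ask what the best association achieves: *over random channels, how many edge servers are needed before optimal association makes up for equal bandwidth allocation?*

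Consider two servers with Rayleigh fading and a deadline $T$. A server with about $M$ users needs each of them to have a rate of about $M/T$. The roughly $M^2/T$ users who fail this test go to the second server. Because it is lightly loaded, its test is much easier, and only about $M^4/T^3$ users fail both. This suggests $T\approx M^{4/3}$. We prove that such a cascade cannot be beaten asymptotically. Our contributions are as follows.

- For fixed $N$, we obtain the limit law of the optimal latency, allowing unequal path losses and edge-to-cloud delays. For $N=2$, this is the law of the TSDP latency.
- We determine the order of the optimal latency with $q$ bandwidth levels per server. For two servers, the exponent is given by Fibonacci numbers.
- For growing $N$, we prove that a cascade running in $O(MN)$ time is asymptotically optimal, and we locate the phase transition.
- We determine the cost of EBA relative to DBA. With enough servers, the ratio tends to $(1+\xi)^{1+\xi}/\Gamma(1+\xi)$, where $\xi$ is the upper tail index of the rates.

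Section II discusses related work, and Section III defines the models. Sections IV and V treat a fixed number of servers, and Section VI treats a growing number. Section VII specializes the results to Rayleigh fading. Section VIII concludes.

## II. Related Work

Rosner and Tamir [6] studied matchings in which each job tolerates a machine-dependent load. Meeting a deadline under EBA is an instance of their problem. They proved that maximizing the number of matched jobs is APX-hard and that it is polynomial for a constant number of machines. They also showed that a greedy algorithm, which fills the machines one at a time, matches at least half the optimal number of jobs. Our cascade is a fixed-threshold version of that algorithm. What is new here is its optimality on random instances and the value of the optimum.

Ye *et al.* [7] showed that equal allocation is optimal for logarithmic utility. Gesbert and Kountouris [8] used extreme value theory to derive sum-rate scaling laws for multicell networks. Karthik *et al.* [9] studied aggregation latency under fractional power control with clusters of equal size. We know of no earlier probabilistic analysis of the optimum of the problem in [1].

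Repeated squaring of a residual population is a familiar mechanism. It underlies multilevel hashing [10], and it produces the exponent $1+1/(2^k-1)$ for finding a maximum in $k$ parallel rounds, an analysis that goes back to Valiant [11]. Vöcking [12] showed that asymmetry improves load balancing, with generalized Fibonacci numbers governing the gain. Our main converse uses summation by parts as in the classical majorization inequality [13].

## III. System Models and Problem Formulation

Let $[n]=\{1,\dots,n\}$. User $m\in[M]$ has computation time $\alpha_m\ge0$, and server $n\in[N]$ has edge-to-cloud delay $d_n\ge0$. Both are deterministic. With the whole band of server $n$, user $m$ uploads its model in time $\beta_{m,n}$. We call $R_{m,n}=1/\beta_{m,n}$ the rate.

An association is a partition $(A_1,\dots,A_N)$ of $[M]$, with empty parts allowed. As in [1], the optimal EBA latency is

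$$h^*=\min_{(A_1,\dots,A_N)}\ \max_{n\in[N],\,m\in A_n}\Big(\alpha_m+\frac{|A_n|}{R_{m,n}}+d_n\Big).\tag{1}$$

Under DBA, we also choose shares $\theta_m>0$ with $\sum_{m\in A_n}\theta_m\le1$, and $1/\theta_m$ replaces $|A_n|$. Let $h_{\rm DBA}$ be the resulting optimum. Let $h_q$ be the optimum when each server uses at most $q$ distinct shares, so that $h_1=h^*$. Setting all $\alpha_m$ and $d_n$ to zero changes any latency by at most $\Delta=\max_m\alpha_m+\max_nd_n$.

All our results concern these objectives. They are exact when the transmit power per unit bandwidth is fixed. If users concentrate a fixed total power on their subbands, they are upper bounds on the latency [1].

We consider two channel models as $M\to\infty$. In both, the rates are independent and positive, and $a>0$ is a fixed diversity order.

**Model A.** $N\ge2$ is fixed. As $r\to0$, $\Pr(R_{m,n}<r)=(1+o(1))c_{m,n}r^a$ uniformly in $m,n,M$. The numbers $c_{m,n}$ lie in a fixed compact subset of $(0,\infty)$.

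**Model B.** $N\to\infty$ and $N=M^{o(1)}$. The rates have a common continuous distribution function $F$ such that:

- $\ln F$ is concave on $(0,\infty)$;
- $F(r)\sim cr^a$ as $r\to0$, for some $c>0$;
- $U(z)=F^{-1}(1-1/z)$ is regularly varying with index $\xi\ge0$, that is, $U(sz)/U(z)\to s^\xi$ as $z\to\infty$ for every $s>0$.

For Rayleigh fading, $R=(B/L)\log_2(1+\rho g)$. Here $B$ is the bandwidth, $L$ is the model size, $\rho$ is the mean SNR, and $g$ is a unit exponential variable. Thus

$$F(r)=1-\exp\big(-(2^{rL/B}-1)/\rho\big).$$

Its density is log-concave, and hence so is $F$ [14]. We have $a=1$, $c=L\ln2/(B\rho)$, $\xi=0$ and $U(z)\sim(B/L)\log_2\ln z$.

We write w.h.p. for "with probability tending to one." The notation $X=\Theta_P(b)$ means that $X/b$ and $b/X$ are bounded in probability. If $Z$ is a sum of independent indicators with mean $\mu$, then $\Pr(Z=0)\le e^{-\mu}$. The Chernoff bound gives $\Pr(|Z-\mu|>\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}$ for $0<\varepsilon<1$.

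For an order $\pi$ of the servers, define

$$Z_\pi(u_1,\dots,u_j)=\big|\{m:R_{m,\pi(i)}<u_i\text{ for all }i\le j\}\big|.$$

Consider an association with latency at most $T$, where $T>\max_nd_n$. Choose $\pi$ so that the loads $k_j=|A_{\pi(j)}|$ are nonincreasing, and put $s_j=\sum_{i>j}k_i$. A user at server $\pi(i)$ has rate at least $k_i/(T-d_{\pi(i)})$. Therefore

$$s_j\ge Z_\pi\Big(\frac{k_1}{T-d_{\pi(1)}},\dots,\frac{k_j}{T-d_{\pi(j)}}\Big),\qquad j\in[N].\tag{2}$$

Moreover, $s_0=M$, $s_N=0$ and $k_j\ge s_{j-1}/N$. Our lower bounds for EBA rest on (2), and our upper bounds use Algorithm 1.

**Algorithm 1. Threshold cascade**

*Input:* an order $\pi$ and thresholds $u_1,\dots,u_N$.

1. For each user $m$, find the least $j$ with $R_{m,\pi(j)}\ge u_j$.
2. If such a $j$ exists, assign $m$ to server $\pi(j)$. Otherwise, report failure.

Given the thresholds, each user needs only its own rates.

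## IV. The Limit Law for a Fixed Number of Edge Servers

Define

$$D=(1+a)^N-1,\qquad \tau=M^{1+1/D}.$$

Assume that $\max_m\alpha_m=o(\tau)$ and $d_n/\tau\to\delta_n<\infty$. Fix $t>\max_n\delta_n$. For each order $\pi$, define $\ell_1=M$ and

$$u_j=\frac{\ell_j}{(t-\delta_{\pi(j)})\tau},\qquad \ell_{j+1}=\sum_{m=1}^M\prod_{i=1}^jc_{m,\pi(i)}u_i^a,\qquad j\in[N].\tag{3}$$

Put $\Lambda_\pi(t)=\ell_{N+1}$. Asymptotically, this is the expected number of users who fail every threshold.

**Theorem 1:** In Model A,

$$\Pr(h^*>t\tau)=\prod_\pi\big(1-e^{-\Lambda_\pi(t)}\big)+o(1),$$

where the product is over all $N!$ orders and $\Lambda_\pi(t)=\Theta(1)$.

If all $c_{m,n}=c$ and all $\delta_n=0$, then $h^*/(c^{1/a}\tau)$ converges in distribution to the minimum of $N!$ independent Fréchet variables with distribution function $\exp(-t^{-D})$.

*Proof:*

**1.** Put $w=M^{-1/D}$ and $e_j=(1+a)^{j-1}$. Since $a(e_1+\dots+e_j)=e_{j+1}-1$, induction in (3) gives

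$$u_j=\Theta(w^{e_j}),\qquad \ell_j=\Theta(Mw^{e_j-1}).$$

Thus $\ell_j\to\infty$ for $j\le N$, and $\ell_{j+1}/\ell_j\le M^{-\Omega(1)}$. The same induction gives

$$\Lambda_\pi(t)=C_\pi\prod_{j=1}^N(t-\delta_{\pi(j)})^{-a(1+a)^{N-j}},\tag{4}$$

where $C_\pi=\Theta(1)$ does not depend on $t$. In the symmetric case, $\Lambda_\pi(t)=(c^{1/a}/t)^D$, so the second assertion follows from the first.

By (4), the claimed probability is continuous in $t$, uniformly in $M$. Changes of $o(\tau)$ in the latency are therefore immaterial, and we may assume $\alpha_m=0$ and $d_n=\delta_n\tau$.

**2.** The thresholds of $\pi$ define a box in the space of rate vectors. Let $E_\pi$ be the event that it contains no user. Each user lies in the box with probability $O(1/M)$, and the expected count is $\Lambda_\pi(t)+o(1)$.

If $\pi'\ne\pi$, some server comes later in $\pi'$ than in $\pi$, so its threshold is polynomially smaller. The intersection of the two boxes thus has expected count $o(1)$. By independence of the users, for any set $S$ of orders,

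$$\Pr\Big(\bigcap_{\pi\in S}E_\pi\Big)=\exp\Big(-\sum_{\pi\in S}\Lambda_\pi(t)\Big)+o(1).$$

By inclusion–exclusion, no $E_\pi$ occurs with probability $\prod_\pi(1-e^{-\Lambda_\pi(t)})+o(1)$.

**3.** If $E_\pi$ occurs, Algorithm 1 assigns every user. The load of server $\pi(j)$ is at most $Z_\pi(u_1,\dots,u_{j-1})$, which is $(1+o(1))\ell_j$ w.h.p. Its users have rates at least $u_j$. Hence, for every $\varepsilon>0$,

$$\Pr(h^*\le(t+\varepsilon)\tau)\ge\Pr\Big(\bigcup_\pi E_\pi\Big)-o(1).\tag{5}$$

**4.** Conversely, suppose an association has latency at most $t\tau$, and take $\pi$ and $k_j$ as in (2). The events used below concern a bounded number of deterministic boxes, so w.h.p. they hold for all orders at once.

Set $b_1=1/N$ and $b_{j+1}=(b_1\cdots b_j)^a/(2N)$. For $j<N$, w.h.p.

$$Z_\pi(b_1u_1,\dots,b_ju_j)=(1+o(1))(b_1\cdots b_j)^a\ell_{j+1}.$$

Using (2) and $k_{j+1}\ge s_j/N$, induction gives $k_j\ge b_j\ell_j$ for all $j\le N$.

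If $k_i\ge\ell_i\ln M$ for some $i$, then (2) with $j=N$ shows that the box with sides $u_i\ln M$ and $b_ju_j$, $j\ne i$, is empty. Its expected count tends to infinity. Thus, w.h.p.,

$$b_j\ell_j\le k_j\le\ell_j\ln M,\qquad j\in[N].\tag{6}$$

**5.** By (6), $k_{j+1}/k_j\to0$, so $k_j=(1-o(1))s_{j-1}$. For any fixed small $\eta>0$, we can now repeat the induction of step 4 with $b_1=1-\eta$ and $b_{j+1}=(1-\eta)(b_1\cdots b_j)^a$. Given $\varepsilon>0$, a sufficiently small $\eta$ yields $k_j\ge(1-\varepsilon)\ell_j$ for all $j$.

By (2), the box with sides $(1-\varepsilon)u_j$ is empty. The rest of the box with sides $u_j$ has expected count $O(\varepsilon)+o(1)$. Hence

$$\Pr(h^*\le t\tau)\le\Pr\Big(\bigcup_\pi E_\pi\Big)+O(\varepsilon)+o(1).$$

Combine this with step 2 and with (5) applied at $t-\varepsilon$, and let $\varepsilon\to0$. ∎

By (6), optimal associations are strongly unbalanced even when the servers are statistically identical. For $N=2$ and $a=1$, the TSDP algorithm places only $M^{2/3+o(1)}$ users at one of the servers w.h.p.

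## V. A Bounded Number of Bandwidth Levels

We next interpolate between EBA and DBA. Fix $q\ge1$. Put $e_j=0$ for $j\le0$, and define

$$e_j=1+a(e_{j-1}+\dots+e_{j-N})\quad(j\ge1),\qquad D_q=e_{qN+1}-1.$$

Let $\tau_q=M^{1+1/D_q}$. Note that $D_1=D$.

**Theorem 2:** In Model A, if $\Delta=O(\tau_q)$, then $h_q=\Theta_P(\tau_q)$.

*Proof:*

**1.** We may assume $\Delta=0$. The sequence $(e_j)_{j\ge1}$ increases, since $e_{j+1}-e_j=a(e_j-e_{j-N})$. Put $P=qN$, $w=M^{-1/D_q}$ and $\ell_j=Mw^{e_j-1}$. Then $\ell_1=M$, $\ell_{P+1}=1$ and $\ell_j=\tau_qw^{e_j}$.

**2.** For the upper bound, fix $\eta\in(0,1)$ and place classes $1,\dots,P$ at the servers in round-robin order. Each user joins the first class $j$ at whose server its rate is at least $\eta w^{e_j}$.

The last $\min(j,N)$ of the first $j$ classes are at distinct servers. Hence the expected number of users who fail the first $j$ tests is

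$$O\big(M\eta^aw^{a(e_j+\dots+e_{j-N+1})}\big)=O(\eta^a\ell_{j+1}).$$

By Markov's inequality, with probability $1-O(\eta^a)$ this number is less than $\ell_{j+1}$ for every $j\in[P]$. Then every user is assigned, and class $j$ has at most $\ell_j$ members. Give each of them the share $1/(q\ell_j)$. This allocation is feasible and has latency at most $q\tau_q/\eta$.

**3.** For the lower bound, fix a large $H$ and suppose that the latency is at most $T=\tau_q/(PH)$. Group the users by server and share, obtaining at most $P$ nonempty classes. Order the classes by nondecreasing share, and let $1/k_j$ be the share in class $j$. This class has at most $k_j$ members, each with rate at least $k_j/T$.

We show by induction that class $j$ exists and $k_j\ge\ell_j/P$ for every $j\le P+1$, which is impossible. The case $j=1$ follows from $M\le Pk_1$.

**4.** Assume the claim up to $j\le P$. Members of class $i\le j$ have rate at least $Hw^{e_i}$. For each server $n$ hosting one of these classes, let $i(n)\le j$ be its last such class. A user with $R_{m,n}<Hw^{e_{i(n)}}$ at all these servers belongs to none of the first $j$ classes.

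There are at most $N$ indices $i(n)$, and they are distinct. Thus $\sum_ne_{i(n)}\le e_j+\dots+e_{j-N+1}$, and the expected number of such users is $\Omega(H^a\ell_{j+1})$. Only boundedly many patterns $i(\cdot)$ are possible, and $\ell_{j+1}\ge1$. With probability $1-O(e^{-\Omega(H^a)})$, the count is therefore at least $\ell_{j+1}$ for every $j$ and every pattern.

These users lie in at most $P$ later classes, each of size at most $k_{j+1}$. This completes the induction. Letting $\eta\to0$ and $H\to\infty$ proves the theorem. ∎

For $N=2$ and $a=1$, we have $D_q=\mathrm{Fib}_{2q+3}-2$. One, two and three levels give the exponents $4/3$, $12/11$ and $33/32$.

## VI. A Growing Number of Edge Servers

We now work in Model B. We use the following facts about a continuous increasing function $f>0$ that is regularly varying with index $p$ [15, Sec. 1.5].

- The convergence $f(sz)/f(z)\to s^p$ is uniform on compact subsets of $(0,\infty)$, and $f(z)=z^{p+o(1)}$.
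- For some $z_0$, $f(z')/f(z)\le2(z'/z)^{p+1}$ whenever $z'\ge z\ge z_0$ (Potter's bound).
- If $p>0$, then $f^{-1}$ is regularly varying with index $1/p$, and $\int_1^zf(v)\,dv/v\sim f(z)/p$ (Karamata's theorem).

Suppose that $yT$ users reach a server with threshold $r$. About $yT(1-F(r))$ of them pass, and the deadline $T$ permits a load of $rT$. Accordingly, let $r(y)$ be the unique solution of $r=y(1-F(r))$, and define

$$\Phi(y)=y-r(y)=yF(r(y)).$$

The function $r(y)$ is continuous and strictly increasing. Log-concavity makes $F$ strictly increasing wherever $F<1$. Hence $\Phi(y)/y$ increases strictly from $0$ to $1$. Also, $\Phi(y)\sim cy^{1+a}$ as $y\to0$.

Write $\Phi^j$ for the $j$th iterate. There is a unique $x>0$ with

$$M\,\Phi^N(x)/x=1/N.\tag{7}$$

Define

$$T^*=M/x,\qquad x_j=\Phi^j(x),\qquad r_j=x_{j-1}-x_j,\qquad N'=N-\log_{1+a}\ln M.$$

Then $x_j=x\prod_{i\le j}F(r_i)$, and $r_j$ decreases with $j$. We first evaluate $T^*$ and then prove that it is the optimal latency.

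**Theorem 3:** In Model B, $T^*\ge M^{1-o(1)}$. Moreover,

$$T^*=\begin{cases}(1+o(1))\,c^{1/a}M^{1+1/D},&N'\to-\infty,\\[2pt] \Theta(M),&|N'|=O(1),\\[2pt] (1+o(1))\,(1+\xi)^{1+\xi}\dfrac{M}{N'U(N')},&N'\to+\infty.\end{cases}$$

*Proof:*

**1.** Let $\zeta(y)=-\ln(c^{1/a}y)$. As $y\to0$, we have $\zeta(\Phi(y))=(1+a)\zeta(y)+o(1)$. Summing a geometric series gives

$$\zeta(\Phi^j(y))=(1+a)^j\big(\zeta(y)+\epsilon_j(y)\big),\tag{8}$$

where $\epsilon_j(y)\to0$ as $y\to0$, uniformly in $j$. Fix $y_*$ such that $\zeta(y)\ge2$ and $|\epsilon_j(y)|\le1$ for all $y\le y_*$ and all $j$.

**2.** Let $\nu(y)=y/r(y)$. Then $r(y)=U(\nu(y))$, so $\nu$ is the inverse of $z\mapsto zU(z)$. It is therefore regularly varying with index $1/(1+\xi)$.

Let $J(y)$ be the least $j$ with $\Phi^j(y)\le y_*$. Since $\Phi(y)/y=1-1/\nu(y)\to1$ as $y\to\infty$, uniform convergence gives $\int_{\Phi(y)}^y\nu(v)\,dv/v\to1$. Summing over the iterates and applying Karamata's theorem, we obtain

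$$J(y)\sim(1+\xi)\nu(y),\qquad y\to\infty.\tag{9}$$

**3.** Suppose $x\ge M^\varepsilon$ for a fixed $\varepsilon>0$ and a large $M$. Then $\nu(x/2)\ge2N$. Each step starting in $[x/2,x]$ decreases the iterate by at most $x/(2N)$, so $x_N\ge x/2$. This contradicts (7). Hence $x\le M^{o(1)}$, $T^*\ge M^{1-o(1)}$ and $x_N\to0$.

**4.** Equation (7) says that $\zeta(x_N)=\zeta(x)+\ln(MN)$. If $x\le y_*$, then (8) gives

$$\zeta(x)=\frac{\ln(MN)}D-\Big(1+\frac1D\Big)\epsilon_N(x).\tag{10}$$

Since $\zeta(x)\ge2$, this forces $N'$ to be bounded above.

If $x>y_*$, then $J(x)\le N$ and $x_{J(x)}\in(\Phi(y_*),y_*]$. By (8), $\zeta(x_N)=\Theta((1+a)^{N-J(x)})$. By step 3, $\zeta(x_N)=\Theta(\ln M)$. Thus

$$N'=J(x)+O(1).\tag{11}$$

**5.** If $N'\to-\infty$, then (10) applies. It gives $x\to0$ and hence $\zeta(x)=(\ln M)/D+o(1)$. If $N'$ is bounded, (10) and (11) give $x=\Theta(1)$. If $N'\to+\infty$, then (9) and (11) give $\nu(x)\sim N'/(1+\xi)$, so

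$$x=\nu(x)U(\nu(x))\sim N'U(N')/(1+\xi)^{1+\xi}.$$

Substituting into $T^*=M/x$ completes the proof. ∎

**Theorem 4:** In Model B, if $\Delta=o(T^*)$, then $h^*/T^*\to1$ in probability. W.h.p., Algorithm 1 with any fixed order and thresholds $r_1,\dots,r_N$ assigns every user and has latency $(1+o(1))T^*$.

*Proof:*

**1.** Assume $\Delta=0$ and fix $\varepsilon\in(0,1)$. For some $C$ and all $y$, we have $\Phi(y)\le yF(y)\le Cy^{1+a}$. Since $T^*x_N=1/N$, Theorem 3 gives

$$T^*x_{N-1}\ge(T^*)^{a/(1+a)}(CN)^{-1/(1+a)}\ge M^{\Omega(1)}.\tag{12}$$

Consequently, $T^*r_j\ge T^*r_N\ge M^{\Omega(1)}$ for all $j$.

Under Algorithm 1, the expected number of unassigned users is $1/N$. The $j$th load is binomial with mean $T^*r_j$, so w.h.p. it is at most $(1+\varepsilon)T^*r_j$ for every $j$. The latency is then at most $(1+\varepsilon)T^*$.

**2.** For the converse, put $T=(1-\varepsilon)^2T^*$ and $K=N\ln^2M$. Consider the counts $Z_\pi(k_1/T,\dots,k_j/T)$ over all $\pi$, all $j$ and all integers $0\le k_i\le M$. There are $e^{O(N\ln M)}$ of them. By the Chernoff bound, w.h.p. every count with mean at least $K$ is at least $1-\varepsilon$ times its mean. We work on this event.

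Suppose an association has latency at most $T$, and take $\pi,k_j,s_j$ as in (2). Define

$$\lambda=\frac1{1-\varepsilon},\quad y_0=\lambda x=\frac{(1-\varepsilon)M}T,\quad y_j=\Phi^j(y_0),\quad v_j=y_{j-1}-y_j.$$

We claim that for every $J\le N$,

$$Ty_J\ge K\quad\Longrightarrow\quad s_j\ge Ty_j\ \text{ for all }j\le J.\tag{13}$$

**3.** Put $u_i=k_i/T$ and $\sigma_i=s_i/T-y_i$. Then $\sigma_0>0$ and $v_i-u_i=\sigma_i-\sigma_{i-1}$. If (13) fails, let $j\le J$ be the first index with $\sigma_j<0$. Then $u_1\ge\dots\ge u_j>v_j>0$.

Let $\gamma_i$ be the right derivative of $\ln F$ at $u_i$. Concavity gives $0\le\gamma_1\le\dots\le\gamma_j$ and

$$\sum_{i\le j}\ln\frac{F(v_i)}{F(u_i)}\le\sum_{i\le j}\gamma_i(\sigma_i-\sigma_{i-1})=\gamma_j\sigma_j-\gamma_1\sigma_0-\sum_{i<j}(\gamma_{i+1}-\gamma_i)\sigma_i\le0.$$

Thus $Z_\pi(u_1,\dots,u_j)$ is one of the counts of step 2, and its mean is

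$$M\prod_{i\le j}F(u_i)\ge M\prod_{i\le j}F(v_i)=\frac{My_j}{y_0}=\frac{Ty_j}{1-\varepsilon}\ge K.$$

By (2), $s_j\ge Ty_j$, which contradicts $\sigma_j<0$. This proves (13).

**4.** By passing to subsequences, it suffices to treat the cases $x\to\infty$ and $x$ bounded. If $x\to\infty$, then eventually $y_1=\Phi(\lambda x)\ge x$, so $y_N\ge x_{N-1}$. By (12), we may take $J=N$ in (13). This gives $s_N>0$, a contradiction.

**5.** Now let $x$ be bounded. Since $y_{N-1}\ge x_{N-1}$, we may take $J=N-1$. Then $k_j\ge s_{j-1}/N\ge Ty_{j-1}/N$ for all $j$, and (2) implies

$$Z_\pi(y_0/N,\dots,y_{N-1}/N)=0.\tag{14}$$

The ratios $\lambda_j=y_j/x_j$ are nondecreasing and start at $\lambda>1$. Since $\Phi(y)\sim cy^{1+a}$, whenever $y_j$ is below a suitable positive constant,

$$\lambda_{j+1}\ge\lambda^{-a/2}\lambda_j^{1+a}\ge\lambda_j^{1+a/2}.$$

As $y_0$ is bounded, this holds after boundedly many steps. Hence $\ln\lambda_N=\Omega((1+a/2)^N)$.

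We have $v_j\le y_{j-1}$, and $F(r)=\Theta(r^a)$ on bounded intervals. Thus $F(y_{j-1}/N)\ge bN^{-a}F(v_j)$ for a constant $b>0$. For each fixed order, the count in (14) has mean at least

$$(bN^{-a})^N\frac{My_N}{y_0}=(bN^{-a})^N\frac{\lambda_N}{\lambda N},$$

which eventually exceeds $N^2$. The probability that (14) holds for some order is at most $N!\,e^{-N^2}\to0$. Therefore $h^*>(1-\varepsilon)^2T^*$ w.h.p. ∎

Knowledge of $F$ is not needed. Call a set $S$ of users $T$-feasible at a server if each member has rate at least $|S|/T$ there. The greedy algorithm of [6] visits the servers in turn. It gives each a largest $T$-feasible set of unassigned users, choosing those with the highest rates.

**Corollary 1:** Under the assumptions of Theorem 4, fix $\varepsilon\in(0,1)$. Run the greedy algorithm for $T=1,1+\varepsilon,(1+\varepsilon)^2,\dots$ until all users are assigned. W.h.p., the latency is at most $((1+\varepsilon)^2+o(1))h^*$.

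*Proof:* Let $T$ be the first trial value that is at least $(1+\varepsilon)T^*$. At stage $j$, both the greedy algorithm and the cascade inspect only the rates at server $j$, which are independent of the past. We can therefore couple their numbers of unassigned users as follows. An algorithm with $s$ users left sees the first $s$ terms of a common i.i.d. sequence for that stage.

Removing a user preserves feasibility, so the number left by a greedy step is nondecreasing in $s$. By induction, the greedy algorithm leaves no more users than the cascade whenever all sets of the cascade are $T$-feasible. By step 1 of Theorem 4, it succeeds at $T$ w.h.p. ∎

It remains to compare EBA with DBA.

**Theorem 5:** In Model B, suppose $\Delta=o(M/(NU(N)))$. Then, w.h.p.,

$$h_{\rm DBA}=(1+o(1))\,\Gamma(1+\xi)\frac M{NU(N)}.$$

Consequently, if $N/\ln\ln M\to\infty$, then in probability

$$\frac{h^*}{h_{\rm DBA}}\to\frac{(1+\xi)^{1+\xi}}{\Gamma(1+\xi)}.$$

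*Proof:*

**1.** Assume $\Delta=0$. Optimal shares are proportional to $\beta_{m,n}$, so server $n$ has latency $\sum_{m\in A_n}\beta_{m,n}$. Put $W_m=U(N)\min_n\beta_{m,n}$. It has the law of $U(N)/U(1/V)$, where $V$ is the minimum of $N$ independent uniform variables on $[0,1]$. Since $NV$ converges in distribution to a unit exponential variable $E$, $W_m$ converges in distribution to $E^\xi$.

**2.** Take $z_0>1$ from Potter's bound. On the event $1/V\ge z_0$, we have $W_m\le1+2(NV)^{\xi+1}$, which has bounded second moment. On the complement, all $N$ rates are below $U(z_0)$. Fix an integer $k$ with $ak>2$. The complement contributes at most

$$U(N)^2(1-1/z_0)^{N-k}\,\mathbb E\big[(\max_{n\le k}R_{m,n})^{-2}\big]=o(1)$$

to $\mathbb EW_m^2$. Hence $\mathbb EW_m^2=O(1)$ and $\mathbb EW_m\to\Gamma(1+\xi)$.

**3.** Send each user to its highest-rate server. Each server latency then has mean $\mu=M\,\mathbb EW_1/(NU(N))$ and variance $O(\mu^2N/M)$. Since $N^2/M\to0$, Chebyshev's inequality shows that all $N$ latencies are $(1+o(1))\mu$ w.h.p. This association minimizes their sum, so their average is a lower bound on $h_{\rm DBA}$.

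The last assertion follows from Theorems 3 and 4, since $N'\sim N$. ∎

For example, suppose each link independently has $\beta=X^2/g$, where $X$ is the norm of a uniform point in the unit disc and $g$ is an independent unit exponential variable. Then $F(r)=\int_0^1(1-e^{-rv})\,dv$ is concave, $a=1$ and $\xi=1$. The limiting cost of EBA is exactly a factor of $4$.

## VII. Results for Rayleigh Fading

Let the links have independent Rayleigh fading and a common bandwidth $B$. Let their mean SNRs be arbitrary numbers in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$, and let $\Delta=O(1)$.

First fix $N\ge2$. The expected number of users whose rates are all below $HM^{-1/N}$ is $\Theta(H^N)$. Hence any association that gives every server a constant fraction of the users has latency of order at least $M^{1+1/N}$ in probability. This covers equal-size clusters. It also covers Max-SNR, since each server is a given user's strongest with probability bounded away from zero. On the other hand,

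$$\frac1N\sum_m\min_n\beta_{m,n}\le h_{\rm DBA}\le\Delta+\sum_m\min_n\beta_{m,n}.$$

Since $\Pr(\min_n\beta_{m,n}>s)=O(s^{-N})$, this gives $h_{\rm DBA}=\Theta_P(M)$. The resulting exponents of $M$ are as follows.

| $N$ | Balanced or Max-SNR (lower bound) | Optimal EBA | Two levels | DBA |
|---|---|---|---|---|
| 2 | 3/2 | 4/3 | 12/11 | 1 |
| 3 | 4/3 | 8/7 | 52/51 | 1 |
| 4 | 5/4 | 16/15 | 224/223 | 1 |

Now allow any $2\le N\le M^{o(1)}$, and recall that $N'=N-\log_2\ln M$. The optimal latencies are nonincreasing in each rate. They therefore lie between those of the two i.i.d. systems with mean SNRs $\rho_-$ and $\rho_+$ and the same fading. Both systems have $U(z)\sim(B/L)\log_2\ln z$.

If $N'$ is bounded above, Theorems 1, 3 and 4, applied along subsequences, give

$$h^*=\Theta_P\big(M^{1+1/(2^N-1)}\big).$$

If $N'\to+\infty$, Theorems 3–5 give, w.h.p.,

$$h^*=(1+o(1))\frac{LM}{BN'\log_2\ln N'},\qquad h_{\rm DBA}=(1+o(1))\frac{LM}{BN\log_2\ln N}.$$

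In this sense, equal allocation costs $\log_2\ln M$ edge servers. The ratio $h^*/h_{\rm DBA}$ diverges when $N'$ is bounded above. It tends to $\kappa/(\kappa-1)$ when $N\sim\kappa\log_2\ln M$ with $\kappa>1$. It tends to $1$ if and only if $N/\ln\ln M\to\infty$.

## VIII. Conclusion

We have determined the optimal HFL latency under equal bandwidth allocation over fading channels, both for a fixed and for a growing number of edge servers. The optimum is attained asymptotically by a cascade in which lightly loaded servers absorb users in deep fades. Under Rayleigh fading, this compensates for equal allocation exactly when the number of servers grows faster than $\ln\ln M$. Our results are asymptotic and assume independent links. Correlated fading, and rate distributions that are not log-concave when $N$ grows, remain open.

## References

[1] R.-H. Gau, T.-Y. Wang and C.-H. Liu, "Twin Sorting Dynamic Programming Assisted User Association and Wireless Bandwidth Allocation for Hierarchical Federated Learning," arXiv:2408.09076, 2024.

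[2] H. B. McMahan *et al.*, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *Proc. AISTATS*, 2017.

[3] L. Liu, J. Zhang, S. H. Song and K. B. Letaief, "Client-Edge-Cloud Hierarchical Federated Learning," in *Proc. IEEE ICC*, 2020.

[4] Z. Wang *et al.*, "Accelerating Federated Learning With Cluster Construction and Hierarchical Aggregation," *IEEE Trans. Mobile Comput.*, vol. 22, no. 7, 2023.

[5] S. Liu, G. Yu, X. Chen and M. Bennis, "Joint User Association and Resource Allocation for Wireless Hierarchical Federated Learning With IID and Non-IID Data," *IEEE Trans. Wireless Commun.*, vol. 21, no. 10, 2022.

[6] S. Rosner and T. Tamir, "Bipartite Matching with Pair-Dependent Bounds," arXiv:2508.20002, 2025.

[7] Q. Ye *et al.*, "User Association for Load Balancing in Heterogeneous Cellular Networks," *IEEE Trans. Wireless Commun.*, vol. 12, no. 6, 2013.

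[8] D. Gesbert and M. Kountouris, "Rate Scaling Laws in Multicell Networks Under Distributed Power Control and User Scheduling," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[9] A. C. Vamshi Karthik, S. Tayyaba and S. Vanka, "Wireless Aggregation Latency in Edge Learning with Fractional Power Control," arXiv:2607.29248, 2026.

[10] A. Z. Broder and A. R. Karlin, "Multilevel Adaptive Hashing," in *Proc. ACM-SIAM SODA*, 1990.

[11] L. G. Valiant, "Parallelism in Comparison Problems," *SIAM J. Comput.*, vol. 4, no. 3, 1975.

[12] B. Vöcking, "How Asymmetry Helps Load Balancing," *J. ACM*, vol. 50, no. 4, 2003.

[13] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[14] M. Bagnoli and T. Bergstrom, "Log-Concave Probability and Its Applications," *Economic Theory*, vol. 26, no. 2, 2005.

[15] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
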